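\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1_\theta}

\begin{document}
\title[Approximate controllability with a vanishing delay]{A series test for approximate controllability of the impulsive heat equation with memory and a vanishing delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semilinear heat equation on an interval with non-instantaneous impulses, memory and a constant delay is known to be approximately controllable. We determine when this survives for a delay $r(t)$ that vanishes at the final time $T$, regularly and no faster than linearly. Let $T_k$ be the breaking points of the method of steps. If $\sum_k\sqrt{(T_k-T_{k-1})|\log(T-T_k)|}$ diverges, approximate controllability holds for all nonlinearities of polynomial growth, provided the free solution is bounded up to the last impulse. If the series converges and the control region is not dense, it fails even for a linear equation with a continuous coefficient. For $r(t)=|\log(T-t)|^{-\kappa}$ the series diverges exactly when $\kappa\le1$.
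\end{abstract}
\maketitle

\section{Introduction}

A non-instantaneous impulse, in the sense of Hern\'andez and O'Regan \cite{HO}, replaces an evolution law by an algebraic one during an interval of time. It is natural to ask whether a controllable system stays controllable when such impulses are added together with memory and delay.

Leiva, Zouhair, Entekhabi and Delgado \cite{LZED} answered this for the heat equation with a constant delay $r>0$, following \cite{BG,GL}. They obtained approximate controllability when the norm of the nonlinearity is bounded by an arbitrary continuous function $\rho$ of the norm of the delayed state. Their control is modified on a final window shorter than $r$, so the large states that it creates never enter the nonlinearity before time $T$.

Without delay the situation is different. Globally Lipschitz nonlinearities are allowed \cite{FPZ}, superlinear power absorption is not \cite{D}, and the frontier lies at logarithmic corrections of linear growth; see \cite{FZ2} and, for recent work on null controllability, \cite{crit}. For linear equations with a constant or time-varying delay, null controllability is known when the delayed coefficient decays fast enough at the final time \cite{ABDM,AFM}. Terms that are nonlocal in space can destroy unique continuation \cite{BH}. We know of no earlier result that says how much delay approximate controllability requires.

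To find out, we let the delay shrink to zero at time $T$ and consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\omega_t-\omega_{xx}=\one u+F &&\text{in }\textstyle\bigcup_{i=0}^N(s_i,t_{i+1}]\times(0,\pi),\\
&\omega(t,0)=\omega(t,\pi)=0&&\text{on }\textstyle\bigcup_{i=0}^N(s_i,t_{i+1}],\\
&\omega=h&&\text{in }[-r(0),0]\times(0,\pi),\\
&\omega=G_i(t,\omega,u)&&\text{in }(t_i,s_i]\times(0,\pi),\ 1\le i\le N,
\end{aligned}\right.
\end{equation}
where
\[
F(t,x)=\int_0^tM(t,s)\,g\big(\omega(s-r(s),x)\big)\,ds+f\big(t,x,\omega(t-r(t),x),u(t,x)\big).
\]
Here $0=s_0<t_1\le s_1<\dots\le s_N<t_{N+1}=T$, the set $\theta\subset(0,\pi)$ is open and nonempty, $f$ and $g$ are continuous, and $M$ and $h$ are bounded Borel functions. Define $T_0=0$ and $T_{k+1}-r(T_{k+1})=T_k$, and put
\begin{equation}\label{W}
\W(r)=\sum_{k\ge1}\sqrt{(T_k-T_{k-1})\,|\log(T-T_k)|}.
\end{equation}
For the regular vanishing delays of Definition \ref{reg} we prove three results.
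\begin{itemize}
\item If $\W(r)=\infty$, then \eqref{sys} is approximately controllable whenever $f$ and $g$ grow polynomially in the state, uniformly in $u$, and the free solution is bounded up to $s_N$ (Theorem \ref{pos}).
\item If $\W(r)<\infty$ and $\theta$ is not dense, then approximate controllability fails for some linear term $F=b(t,x)\omega(t-r(t),x)$. The coefficient $b$ is continuous and vanishes at $T$ to any prescribed order (Theorem \ref{neg}).
\item If $\theta$ is not dense, none of these delays tolerates an arbitrary growth function $\rho$ (Theorem \ref{rho}).
\end{itemize}
Thus the theorem of \cite{LZED} extends, for polynomial growth, to $r(t)=1/|\log(T-t)|$. It does not extend to $r(t)=c(T-t)$, even for linear equations. The exact borderline involves the function $\log^*$ (Remark \ref{ex}).

The terms of \eqref{W} are distances. A control that starts at $T_k$ can correct the final state up to some point while keeping the state below $e^{C\delta^2/(T-T_k)}$ within distance $\delta$ of that point. This state is fed back only during a time $T-T_{k+1}$. It is therefore harmless if $\delta$ is a small multiple of the corresponding term of \eqref{W}. Each correction makes a much larger error closer to $\theta$, and divergence lets us sweep the error all the way into $\theta$. When the series converges, the same distances are used to fit infinitely many wave packets into an interval that $\theta$ does not see.

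Some tools are classical. Solutions of Tychonoff type go back, in control theory, to Jones \cite{J}; see also \cite{MRR}. The truncated expansion of a shifted Gaussian is the one in \cite{GS}. Chaining solutions of increasing frequency to defeat unique continuation is an idea found in Pli\'s \cite{P} and Meshkov \cite{Me}.

Section \ref{s2} fixes the setting. Section \ref{s3} constructs localized controls for the linear equation, and Section \ref{s4} treats the semilinear system. Section \ref{s5} contains the counterexamples and ends with open problems.

\section{Abstract Formulation of the Problem}\label{s2}

Let $\X=L^2(0,\pi)$, with norm $\|\cdot\|$, and let $S(t)$ be the Dirichlet heat semigroup. It acts by convolving the odd $2\pi$-periodic extension with $K(t,x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and its kernel lies between $0$ and $K$. Hence
\begin{gather}
\|S(t)z\|_\infty\le\min\{\|z\|_\infty,\,t^{-1/4}\|z\|\},\qquad
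\|\partial_xS(t)z\|_\infty\le t^{-1/2}\|z\|_\infty,\label{S1}\\
|S(t)z(x)|+\sqrt t\,|\partial_xS(t)z(x)|\le2e^{-d^2/4t}\|z\|_\infty
\quad\text{if }\operatorname{dist}(x,\operatorname{supp}z)\ge d,\label{S2}\\
\|S(t)z-z\|_\infty\le2\sqrt t\,\operatorname{Lip}(z)\quad\text{if }z(0)=z(\pi)=0.\label{S3}
\end{gather}
We fix an even function $\beta\in C_c^\infty(-1,1)$ such that
\begin{equation}\label{beta}
0\le\beta\le\beta(0)=1,\qquad 0\le\widehat\beta(\zeta)\le Ce^{-|\zeta|^{3/4}}\quad(\zeta\in\R).
\end{equation}
One can take the normalized self-convolution of an even nonnegative bump of Gevrey order $5/4$.

\begin{df}\label{reg}
A \emph{regular vanishing delay} is a nonincreasing function $r\in C([0,T])\cap C^1([0,T))$ with $r(T)=0$ such that
\begin{itemize}
\item[(R1)] $r(t)\ge c_0(T-t)$ for some $c_0>0$, and the order of vanishing $\gamma=\lim_{t\to T}\log r(t)/\log(T-t)\in[0,1]$ exists;
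\item[(R2)] $(T-t)r'(t)$ is bounded;
\item[(R3)] $\eta(t)=r(t)|\log(T-t)|$ is monotone near $T$.
\end{itemize}
\end{df}

From now on $r$ is such a delay. The map $\tau(t)=t-r(t)$ is an increasing homeomorphism of $[0,T]$ onto $[-r(0),T]$ whose only fixed point is $T$. So $T_k$ increases to $T$, and $\W(r)=\sum\sqrt{\eta(T_k)}$. Define the increasing function $\lambda$ and the numbers $l_k$ by
\[
\lambda(T-\tau(t))=T-t,\qquad l_k=T-T_k .
\]
The state at time $T-\sigma$ is fed back at time $T-\lambda(\sigma)$, and $l_{k+1}=\lambda(l_k)$. By (R1), $\lambda(\sigma)\le\sigma/(1+c_0)$, so $l_k$ decays at least geometrically. In particular $\W(r)<\infty$ if $\gamma>0$. If $\gamma=0$, then $r(t)\ge(T-t)^{1/8}$ near $T$, whence
\begin{equation}\label{fast}
\lambda(\sigma)\le\sigma^8\ \text{ for small }\sigma,\qquad l_k\le\exp(-2^k)\ \text{ for large }k.
\end{equation}

\begin{df}
Let $u\in L^2(0,T;\X)$. A \emph{mild solution} is a function $\omega:[-r(0),T]\to\X$ that satisfies the last two lines of \eqref{sys} and, for each $i$, has $F\in L^1(s_i,t_{i+1};\X)$ and
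\begin{equation}\label{mild}
\omega(t)=S(t-s_i)\omega(s_i)+\int_{s_i}^tS(t-s)\big(\one u(s)+F(s)\big)\,ds,\quad s_i\le t\le t_{i+1}.
\end{equation}
The system is \emph{approximately controllable} if, for each $h$, the final states $\omega(T)$ of mild solutions are dense in $\X$.
\end{df}

The positive result uses two hypotheses.
\begin{itemize}
\item[(H1)] $|f(t,x,y,u)|+|g(y)|\le C(1+|y|)^p$ for some $C$ and some $p\ge2$.
\item[(H2)] For each $h$, the system with $u=0$ has a solution on $[-r(0),s_N]$ that is bounded in $(t,x)$.
\end{itemize}
Hypothesis (H2) is empty when there are no impulses. We fix such a solution on $[-r(0),s_N]$. By (H1),
\begin{equation}\label{growth}
|F(t,x)|\le C_0\Big(1+\sup_{s\le\tau(t)}|\omega(s,x)|\Big)^p .
\end{equation}
For a control that vanishes on $[0,s_N]$, formula \eqref{mild} then determines $\omega$ step by step on $[s_N,T)$. By \eqref{S1} and \eqref{growth}, $\omega$ is bounded up to each $T_k$.

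\section{Approximate Controllability of the Linear Equation}\label{s3}

We need fast controls whose trajectories stay moderate near the outer edge of the target. They come from the following kernel.

\begin{lem}\label{kernel}
Let $0<l\le1$ and $0<\delta\le1/4$. There is a smooth solution $Y$ of $Y_t=Y_{xx}$ on $[0,l]\times\R$, with $Y(0,\cdot)=0$, such that
\begin{itemize}
\item[(a)] $\|Y(l,\cdot)-\Gamma\|_{L^1(\R)}\le e^{-\delta^2/l}$, where $\Gamma$ is an average of the Gaussians $K(s,\cdot)$, $l/2\le s\le l$;
\item[(b)] $|Y|+|Y_x|\le e^{C/l^2}$ for $|x|\le2\pi$;
\item[(c)] $|Y|\le Cl^{-1/2}e^{111\delta^2/l}$ for $x\ge-\delta$.
\end{itemize}
The constant $C$ is absolute.
\end{lem}

\begin{proof}
Let $\phi$ be the multiple of $e^t\beta(4t-1)$ with integral $1$. It is supported in $[0,1/2]$, and its Laplace transform satisfies $|\widetilde\phi(\zeta)|\le Ce^{-|\zeta|^{2/3}}$ on the line $\operatorname{Re}\zeta=1$. Put
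\[
H(t,x)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}e^{\zeta t-x\sqrt\zeta}\,\frac{\widetilde\phi(\zeta)}{2\sqrt\zeta}\,d\zeta,\qquad t\in\R,\ x\in\mathbb C .
\]
We have $|x||\zeta|^{1/2}\le\frac12|\zeta|^{2/3}+C|x|^4$. So $H$ is a smooth solution of the heat equation, entire in $x$, and $|H|\le Ce^{C|x|^4}$ for $t\le1$.

For $x>0$, the Laplace transform of $K(\cdot,x)$ is $e^{-x\sqrt\zeta}/(2\sqrt\zeta)$. Therefore
\[
H(t,x)=\int_0^\infty\phi(t-s)K(s,x)\,ds\qquad(x>0).
\]
By analytic continuation in $x$, $H$ is real for real $x$ and vanishes for $t\le0$. The last formula also holds in the sector $|\arg x|<\pi/4$, where it gives $|H|\le C$ for $t\le1$. For $t=1$ it holds for every $x$, because only $s\in[1/2,1]$ contributes.

Set $H_l(t,x)=l^{-1/2}H(t/l,x/\sqrt l)$, $\Gamma=H_l(l,\cdot)$, $m=\lceil80\delta^2/l\rceil$, and
\[
Y(t,x)=\sum_{n=0}^{m-1}\frac{(-2\delta)^n}{n!}\,\partial_x^nH_l(t,x+2\delta).
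\]
Cauchy's estimate on discs of radius $1$ gives (b). If $x\ge-\delta$, the disc of radius $\delta/2$ about $x+2\delta$ lies in the sector. The $n$-th term is then at most $Cl^{-1/2}4^n$, and (c) follows from $80\log4<111$.

Finally, $\|\partial_xK(s)\|_{L^1}=(\pi s)^{-1/2}$, so the semigroup property gives $\|\Gamma^{(m)}\|_{L^1}\le(2m/\pi l)^{m/2}$. By Taylor's formula,
\[
\|Y(l,\cdot)-\Gamma\|_{L^1}\le\frac{(2\delta)^m}{m!}\|\Gamma^{(m)}\|_{L^1}
\le\Big(\frac{8e^2\delta^2}{\pi ml}\Big)^{m/2}\le2^{-m}\le e^{-\delta^2/l}.\qedhere
\]
\end{proof}

Fix $x_0$ and $0<R_0\le1/4$ with $[x_0-3R_0,x_0+3R_0]\subset\theta$.

\begin{lem}\label{lin}
Let $0<l\le1$, $0<\delta\le R_0$ and $R\ge2R_0$. Let $z$ be $L$-Lipschitz on $\R$ and vanish outside $[0,\pi]\cap[x_0-R,x_0+R]$. There is a control $v$ on $[T-l,T]$ such that $y(t)=\int_{T-l}^tS(t-s)\one v(s)\,ds$ satisfies
\begin{itemize}
\item[(a)] $\|y(T)-z\|_\infty\le CL(\sqrt l+e^{-\delta^2/l})$;
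\item[(b)] $|y|+|v|\le Le^{C/l^2}$ everywhere;
\item[(c)] $|y(t,x)|\le CLl^{-1/2}e^{111\delta^2/l}$ if $|x-x_0|\ge R-\delta$.
\end{itemize}
The constant $C$ depends only on $R_0$.
\end{lem}

\begin{proof}
Put $y^\pm(t,x)=\int Y(t-T+l,\pm(x-x'))z(x')\,dx'$. By Lemma \ref{kernel}, both functions satisfy (a) on all of $\R$. The function $y^+$ obeys the bound in (c) for $x\ge\min\{\pi,x_0+R-\delta\}$, and $y^-$ obeys it for $x\le\max\{0,x_0-R+\delta\}$.

Choose a smooth $\chi:\R\to[0,1]$ that equals $0$ for $x\le x_0-R_0$ and $1$ for $x\ge x_0+R_0$. For $0\le x\le\pi$ set
\[
y=\chi(x)\big[y^+(t,x)-y^+(t,2\pi-x)\big]+(1-\chi(x))\big[y^-(t,x)-y^-(t,-x)\big].
\]
This function vanishes at $x=0$, at $x=\pi$ and at $t=T-l$, and $v=y_t-y_{xx}$ is supported in $\theta$. Since $z(2\pi-x)=z(-x)=0$ on $[0,\pi]$, we get (a). Lemma \ref{kernel}(b) gives (b). Statement (c) holds because $R-\delta\ge R_0$.
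\end{proof}

\section{Approximate Controllability of the Semilinear System}\label{s4}

In this section we assume (H1), (H2) and $\W(r)=\infty$, and all controls vanish on $[0,s_N]$. Then $\gamma=0$, so \eqref{fast} holds.

For large $k$ define $\delta_k$ as follows. If $\eta$ is nonincreasing near $T$, let $\delta_k=\min\{R_0,\sqrt{\eta(T_{k+1})}\}$. Otherwise $\eta$ is bounded away from zero near $T$, and we let $\delta_k$ be a positive constant below these numbers. In both cases $\delta_k$ is nonincreasing. Since $r(T_{k+1})\le l_k$,
\begin{equation}\label{dk}
\sum\delta_k=\infty,\qquad l_{k+1}\le\exp(-\delta_k^2/l_k).
\end{equation}
Call $k$ \emph{good} if $\delta_{k+1}\ge k^{-2}$. The sum of $\delta_{k+1}$ over the other indices is finite, and $\delta_k\ge\delta_{k+1}$. So the sum of $\delta_k$ over good $k$ diverges.

\begin{lem}\label{cont}
Let $T_k\ge s_N$ and $B\ge1$. Suppose that $|\omega|\le B$ up to time $T_k$, that $\|\int_{T_k}^tS(t-s)\one u(s)\,ds\|_\infty\le B$ on $[T_k,T]$, and that $C_0l_k(4B)^p\le1$. Then $|\omega|\le3B$ up to $T$, and $\omega$ is a mild solution. For every control $u\in L^2(0,T;\X)$ that vanishes on $[0,s_N]$, such $k$ and $B$ exist.
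\end{lem}

\begin{proof}
Assume $|\omega|\le3B$ up to $T_j$, with $j\ge k$. By \eqref{growth}, $|F|\le C_0(4B)^p$ up to $T_{j+1}$. Duhamel's formula from $T_k$ gives $|\omega|\le2B+1\le3B$ up to $T_{j+1}$. By induction $\omega$ and $F$ are bounded, and \eqref{mild} defines $\omega(T)$.

For the last assertion, \eqref{S1} bounds the control integrals by a constant $B_*\ge1$ independent of $k$. Let $B_k$ be the larger of $B_*$ and the supremum of $|\omega|$ up to $T_k$. Then $B_{k+1}\le CB_k^p$, so $\log B_k\le Cp^k$. For large good $k$, \eqref{dk} and \eqref{fast} give $|\log l_{k+1}|\ge k^{-4}\exp(2^k)$. The hypotheses therefore hold at $T_{k+1}$ with $B=B_{k+1}$.
\end{proof}

Fix a target $\omega^1\in C_c^\infty(0,\pi)$ and measure the error far from $x_0$ by
\[
\mathcal E(u,R)=\sup\big\{|\omega(T,x)-\omega^1(x)|:\ x\in[0,\pi],\ |x-x_0|\ge R\big\},
\]
with $\sup\emptyset=0$. The next lemma moves the error towards $x_0$.

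\begin{lem}\label{sweep}
The following holds for every sufficiently large good $k$, with $\delta=\delta_k/(16\sqrt p)$. Let $R\ge2R_0$, and let the control $u$ and its solution $\omega$ satisfy $\|u\|_\infty+\|\omega\|_\infty\le l_k^{-1/(8p)}$. Then there is a control $\tilde u$, with solution $\tilde\omega$, such that
\[
\|\tilde u\|_\infty+\|\tilde\omega\|_\infty\le l_{k+2}^{-1/(8p)},\qquad
\mathcal E(\tilde u,R-\delta/4)\le\mathcal E(u,R)+l_k^{1/4}.
\]
\end{lem}

\begin{proof}
Write $l=l_k$. The constants below do not depend on $k$, $u$ or $R$. For large good $k$, \eqref{fast} shows that $\delta$ and $\delta_{k+1}$ are at least $l^{1/16}$. Then \eqref{dk} gives
\begin{equation}\label{scales}
l_{k+1}\le e^{-256p\delta^2/l}\le l^4,\qquad l_{k+2}\le\exp(-l^{-3}).
\end{equation}

By \eqref{growth}, $|F|\le Cl^{-1/8}$. By \eqref{mild} and \eqref{S1}, $\omega(T)$ is $Cl^{-1/8}$-Lipschitz, and it vanishes at $0$ and $\pi$. Let $\chi$ be the piecewise linear cutoff equal to $1$ for $|x-x_0|\le R$ and to $0$ for $|x-x_0|\ge R+\delta/4$. The function $z=\chi(\omega^1-\omega(T))$, extended by zero, is $Cl^{-3/16}$-Lipschitz. Lemma \ref{lin}, with $R+\delta/4$ in place of $R$, yields $v$ and $y$ such that
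\[
\|y(T)-z\|_\infty\le Cl^{5/16},\qquad |y|+|v|\le e^{C/l^2},\qquad |y|\le e^{112\delta^2/l}\ \text{ on }\mathcal O,
\]
where $\mathcal O=\{x:|x-x_0|\ge R-3\delta/4\}$.

Let $\tilde u=u+v$, with $v=0$ before $T_k$, and let $\tilde F$ be the new nonlinear term. On $[T_k,T]$,
\[
\tilde\omega=\omega+y+w,\qquad w(t)=\int_{T_k}^tS(t-s)\big(\tilde F(s)-F(s)\big)\,ds .
\]
The term $F$ contributes at most $Cl^{7/8}$ to $w$. We estimate the contribution of $\tilde F$ on three intervals.

\emph{On $[T_k,T_{k+1}]$} the delayed state is the old one, so $|\tilde F|\le Cl^{-1/8}$. The contribution is again at most $Cl^{7/8}$. Consequently, up to time $T_{k+1}$, we have $1+|\tilde\omega|\le2e^{112\delta^2/l}$ on $\mathcal O$ and $1+|\tilde\omega|\le e^{C/l^2}$ everywhere.

\emph{On $[T_{k+1},T_{k+2}]$} it follows from \eqref{growth} and \eqref{scales} that $|\tilde F|\le Cl_{k+1}^{-1/2}$ on $\mathcal O$, and that $|\tilde F|\le e^{C/l^2}$ everywhere. A point $x$ with $|x-x_0|\ge R-\delta/4$ is at distance at least $\delta/2$ from the complement of $\mathcal O$. By \eqref{S2}, the contribution to $w(T,x)$ is at most
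\[
Cl_{k+1}^{1/2}+2\exp\Big(\frac C{l^2}-\frac{\delta^2}{16\,l_{k+1}}\Big)\le Cl^2 .
\]
Moreover, $|\tilde\omega|\le e^{C/l^2}$ everywhere up to $T_{k+2}$.

\emph{On $[T_{k+2},T]$} we apply Lemma \ref{cont} with $B=e^{C/l^2}$, as \eqref{scales} permits. It gives $|\tilde\omega|+|\tilde F|\le e^{C/l^2}$, with a larger $C$. The contribution is at most $l_{k+2}e^{C/l^2}\le l$.

The size bound now follows from \eqref{scales}. The error bound follows from the estimates above and the identity
\[
\tilde\omega(T)-\omega^1=(1-\chi)(\omega(T)-\omega^1)+(y(T)-z)+w(T).\qedhere
\]
\end{proof}

\begin{thm}\label{pos}
Let $r$ be a regular vanishing delay with $\W(r)=\infty$, and assume (H1) and (H2). Then \eqref{sys} is approximately controllable from every nonempty open set $\theta$, by bounded controls that vanish on $[0,s_N]$.
\end{thm}

\begin{proof}
It suffices to approximate $\omega^1\in C_c^\infty(0,\pi)$ uniformly. Let $\varepsilon>0$. Choose good indices $k_1<k_2<\cdots$ of the same parity with $\sum_j\delta_{k_j}=\infty$. The solution for $u=0$ is bounded by Lemma \ref{cont}. After discarding finitely many indices, we may assume that Lemma \ref{sweep} holds at each $k_j$, that $u=0$ meets its size condition at $k_1$, and that $\sum_jl_{k_j}^{1/4}\le\varepsilon$.

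Start from $u=0$ and $R=\pi$, for which $\mathcal E=0$. Apply Lemma \ref{sweep} at $k_1,k_2,\dots$ in turn. The size condition persists because $k_{j+1}\ge k_j+2$. The $j$-th application lowers $R$ by $\delta_{k_j}/(64\sqrt p)$, so $R<2R_0$ after finitely many steps. We obtain a bounded control $u$ with $\mathcal E(u,2R_0)\le\varepsilon$.

Let $z=\chi(\omega^1-\omega(T))$, where $\chi$ is a smooth cutoff supported in $\theta$, with $0\le\chi\le1$ and $\chi=1$ for $|x-x_0|\le2R_0$. Add the control $z/l_k$ on $[T_k,T]$. Its linear response is bounded by $\|z\|_\infty$, so Lemma \ref{cont} applies for large $k$ with $B$ independent of $k$. The new final state is therefore
\[
\omega(T)+\frac1{l_k}\int_0^{l_k}S(s)z\,ds+O(l_k).
\]
By \eqref{S3} it converges uniformly to $\omega(T)+z$, which is within $\varepsilon$ of $\omega^1$.
\end{proof}

\section{Lack of Approximate Controllability}\label{s5}

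Assume now that $\theta$ is not dense, and fix $J=[x_*-4a,x_*+4a]\subset(0,\pi)\setminus\overline\theta$ with $a>0$. We use the backward time $\sigma=T-t$ and write $D=\partial_\sigma-\partial_x^2$.

By a \emph{test function} we mean a bounded $\psi\in C^\infty((0,\infty)\times[0,\pi])$ that vanishes for $x\notin J$, vanishes for $\sigma\ge\sigma_*$ with some $\sigma_*<T-s_N$, and converges in $\X$ to some $\varphi\ne0$ as $\sigma\to0$. Supports are taken relative to $\{\sigma>0\}$.

\begin{lem}\label{dual}
Let $\psi$ be a test function with $\psi(\lambda(\sigma),x)>0$ on the support of $D\psi$. Put
\[
Q(\sigma,x)=\frac{D\psi(\sigma,x)}{\psi(\lambda(\sigma),x)},\qquad b(t,x)=\tau'(t)\,Q(T-\tau(t),x),
\]
with $Q=0$ off that support, and suppose that $Q$ is bounded. Then $b$ is continuous for $t<T$, and every mild solution of \eqref{sys} satisfies
\begin{equation}\label{id}
\langle\omega(T),\varphi\rangle=\int_{s_N}^T\big\langle F(t)-b(t)\omega(\tau(t)),\,\psi(T-t)\big\rangle\,dt .
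\end{equation}
\end{lem}

\begin{proof}
The denominator of $Q$ is positive near the support of the numerator, which gives continuity. Also $D\psi$ is bounded. Test the equation with $\psi(T-t)$ on $[s_N,T-\epsilon]$ and let $\epsilon\to0$. Since $\psi=0$ on $\theta$,
\[
\langle\omega(T),\varphi\rangle=\int_{s_N}^T\langle F(t),\psi(T-t)\rangle\,dt-\int_{s_N}^T\langle\omega(s),D\psi(T-s)\rangle\,ds .
\]
Substitute $s=\tau(t)$ in the last integral.
\end{proof}

We use one result from control theory \cite{FI,FZ1}. There is $C=C(\theta)$ such that, for $0<l\le1$, the linear heat equation can be steered from any $y_0\in\X$ to $0$ in time $l$ by a control in $L^2((0,l)\times\theta)$ of norm at most $e^{C/l}\|y_0\|$.

The next lemma builds a chain of wave packets. Each one is cut off at the centre of the next.

\begin{lem}\label{relay}
Let $0<\sigma_{k+1}\le\sigma_k^2<1$ for $k\ge1$, and let $d_k\ge k^{-2}$ be nonincreasing and summable. For $k\ge k_0$ put
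\[
a_k=a+\sum_{k_0\le j<k}d_j,\qquad \xi_k(x)=|x-x_*|-a_k,\qquad E_k(\epsilon)=\{|\xi_k|\le\epsilon\sigma_k^2\},
\]
and $E_k=E_k(1)$. If $k_0$ is large, the sets $E_k$ are disjoint, and there is a test function $\psi$, vanishing for $\sigma\ge\sigma_{k_0}$, such that for all $k\ge k_0$:
\begin{itemize}
\item[(a)] $\psi\ge1/2$ on $(0,\sigma_k^4]\times E_k$;
\item[(b)] $\psi\ge-\exp(-\sigma_k^{-1/2})$ on $(0,\infty)\times E_{k+1}$;
\item[(c)] $D\psi$ is supported in the union of the sets $(0,\sigma_k]\times E_{k+1}(\frac12)$, and on the $k$-th of them
\[
|D\psi|\le C\sigma_{k+1}^{-4}e^{-d_k^2/(20\sigma)}\le C\sigma_{k+1}^{-4}\exp(-\sigma^{-3/4}),
\]
with an absolute constant $C$.
\end{itemize}
\end{lem}

\begin{proof}
The numbers $\sigma_k$ decay doubly exponentially. For large $k_0$ and $k\ge k_0$ we therefore have $a_k\le2a$ and $\sigma_k^{1/10}\le d_k\le a$, and also
\begin{equation}\label{dd}
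d_k^2/(20\sigma)\ge\sigma^{-3/4}\qquad(0<\sigma\le\sigma_k).
\end{equation}
Let $Z_k=\{|\xi_k|<3d_k/4\}$. Since $d_k$ is nonincreasing and $\sigma_k^2\le d_k/4$, each point lies in at most two sets $Z_k$. For the same reason $E_k\subset Z_k$, and $E_j\cap Z_k=\emptyset$ for $j\ne k$.

\emph{Step 1: a packet that dies at time $\sigma_k$.} Set $\nu_k=\sigma_k^{-3/2}$,
\[
\Phi_k(\xi)=\beta(4\xi/d_k)\cos(\nu_k\xi),\qquad\varphi_k=\Phi_k\circ\xi_k .
\]
By \eqref{beta}, the sine coefficients of $\varphi_k$ of index at most $\nu_k/2$ are bounded by $Ce^{-(\nu_kd_k/8)^{3/4}}$. As $(\nu_kd_k)^{3/4}\ge\sigma_k^{-21/20}$,
\[
\|S(\sigma_k/2)\varphi_k\|\le C\nu_k^{1/2}e^{-(\nu_kd_k/8)^{3/4}}+Ce^{-\nu_k^2\sigma_k/8}\le\exp(-c\sigma_k^{-21/20}).
\]
So a control $v_k$ supported in $[\sigma_k/2,\sigma_k]\times\theta$, of $L^2$ norm at most $e^{-3/\sigma_k}$, makes
\[
P_k(\sigma)=S(\sigma)\varphi_k+q_k(\sigma),\qquad q_k(\sigma)=\int_0^\sigma S(\sigma-s)\one v_k(s)\,ds,
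\]
vanish for $\sigma\ge\sigma_k$.

The interval $J$ is at positive distance from $\theta$. Hence $P_k$ is smooth on $[0,\infty)\times J$, and $DP_k=0$ there. The function $q_k$ vanishes for $\sigma\le\sigma_k/2$, and $|q_k|+|\partial_xq_k|\le C\|v_k\|_{L^2}$ on $J$. Thus
\begin{equation}\label{qk}
|q_k|+|\partial_xq_k|\le e^{-1/\sigma}\quad\text{on }(0,\sigma_k]\times J .
\end{equation}
In particular $|P_k|\le2$ on $J$. Points outside $Z_k$ are at distance at least $d_k/2$ from the support of $\varphi_k$. By \eqref{S2}, \eqref{dd} and \eqref{qk},
\begin{equation}\label{far}
|P_k|+|\partial_xP_k|\le2\sigma^{-1/2}e^{-d_k^2/(16\sigma)}+e^{-1/\sigma}\le e^{-d_k^2/(20\sigma)}
\end{equation}
on $(0,\sigma_k]\times(J\setminus Z_k)$.

\emph{Step 2: lower bounds on $E_k$.} The function $\varphi_k$ is $C\nu_k$-Lipschitz and equals $1$ where $\xi_k=0$. By \eqref{S3},
\begin{equation}\label{low1}
P_k\ge1-C\nu_k\sigma_k^2\ge3/4\quad\text{on }[0,\sigma_k^4]\times E_k .
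\end{equation}
Next, $\widehat\Phi_k$ is even and nonnegative, and $\cos(\xi\zeta)\ge0$ when $|\xi|\le\sigma_k^2$ and $|\zeta|\le2\nu_k$. For such $\xi$, Fourier inversion and \eqref{beta} give
\[
(K(\sigma)*\Phi_k)(\xi)\ge-\int_{|\zeta|\ge2\nu_k}\widehat\Phi_k(\zeta)\,d\zeta\ge-e^{-1/\sigma_k}.
\]
The odd periodic extension of $\varphi_k$ consists of disjoint translates of $\pm\Phi_k$. Seen from a point of $E_k$, all but one are at distance at least $a$. Together with \eqref{qk}, this yields
\begin{equation}\label{low2}
P_k\ge-\exp(-\sigma_k^{-3/4})\quad\text{on }(0,\infty)\times E_k .
\end{equation}

\emph{Step 3: the chain.} Choose a smooth cutoff $0\le\chi_k\le1$ equal to $1$ where $\xi_{k+1}\le-\sigma_{k+1}^2/2$ and to $0$ where $\xi_{k+1}\ge\sigma_{k+1}^2/2$, with $|\chi_k'|+|\chi_k''|\le C\sigma_{k+1}^{-4}$. It equals $1$ on $Z_k$. Define
\[
\psi=\sum_{k\ge k_0}\chi_kP_k .
\]
The sum is locally finite in $\sigma>0$. By \eqref{far} and \eqref{dd}, its $k$-th term is at most $\exp(-\sigma_k^{-3/4})$ in modulus outside $Z_k$. Hence $\psi$ is bounded. By dominated convergence it tends in $\X$ to $\varphi=\sum\varphi_k$, which is nonzero because the supports are disjoint.

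The same bound and \eqref{low1} give (a). On $E_{k+1}$ the terms of index below $k$ vanish, so \eqref{low2} gives $\psi\ge-\sum_{j\ge k}\exp(-\sigma_j^{-3/4})$ there. This proves (b). Finally, $D(\chi_kP_k)=-2\chi_k'\partial_xP_k-\chi_k''P_k$, and \eqref{far} proves (c).
\end{proof}

\begin{thm}\label{neg}
Let $r$ be a regular vanishing delay with $\W(r)<\infty$, let $\theta$ be non-dense, and let $n\ge1$. There exist $b\in C([0,T]\times[0,\pi])$ with $|b(t,x)|\le(T-t)^n$, and $\varphi\in\X\setminus\{0\}$, with the following property. If
\[
F(t,x)=b(t,x)\,\omega(t-r(t),x),
\]
then every mild solution of \eqref{sys} satisfies $\langle\omega(T),\varphi\rangle=0$, whatever the control, the history and the maps $G_i$.
\end{thm}

\begin{proof}
By (R2), $\tau'(t)\le C/(T-t)$. So it suffices to find test functions as in Lemma \ref{dual}, with arbitrarily small $\sigma_*$ and a fixed $C$, such that
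\begin{equation}\label{goal}
|Q(\sigma,x)|\le C\lambda(\sigma)^{n+2}.
\end{equation}
Indeed, then $|b|\le C(T-t)^{n+1}\le(T-t)^n$ on the support of $b$, and \eqref{id} gives the conclusion.

\emph{Case $\gamma=0$.} Since $\eta(T_k)\to0$, the function $\eta$ is nonincreasing near $T$. Take $\sigma_1$ small and put
\[
\sigma_{k+1}=\lambda(\sigma_k)^{1/4},\qquad d_k=k^{-2}+\sqrt{40(n+3)\,\eta(T-\sigma_k)} .
\]
By \eqref{fast}, $\sigma_{k+1}\le\sigma_k^2$, and so $\sigma_{k+3}\le\sigma_{k+1}^4=\lambda(\sigma_k)$. Each interval $(l_{i+1},l_i]$ therefore contains at most three of the $\sigma_k$. For these, $\eta(T-\sigma_k)\le\eta(T_i)$ when $i$ is large. Thus $\W(r)<\infty$ implies $\sum d_k<\infty$, and Lemma \ref{relay} provides $\psi$.

On the $k$-th set in (c) we have $\lambda(\sigma)\le\sigma_{k+1}^4$. By (a), the denominator of $Q$ is at least $1/2$ there. Let $t=T-\lambda(\sigma)$. Then $t\ge T-\sigma_k$ and $\sigma=T-t+r(t)\le2r(t)$, so
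\[
\frac{d_k^2}{20\sigma}\ge(n+3)\frac{\eta(t)}{r(t)}=(n+3)|\log\lambda(\sigma)| .
\]
Now (c) gives $|Q|\le C\lambda(\sigma)^{-1}\lambda(\sigma)^{n+3}$, which is \eqref{goal}.

\emph{Case $\gamma>0$.} Here $\lambda(\sigma)$ is bounded below by a power of $\sigma$ near $0$. It is enough to bound $|Q|$ by an arbitrarily high power of $\sigma$. Take $\psi$ from Lemma \ref{relay} with $\sigma_{k+1}=\sigma_k^2$ and $d_k=k^{-2}$. The positivity in (a) no longer lasts long enough, and we prolong it by adding small nonnegative bumps.

Let $\vartheta=(1+c_0)^{-1/2}$, so that $\lambda(\sigma)\le\vartheta^2\sigma$, and fix a large $\Lambda$. For a given $k\ge k_0$ write $s=\sigma_k$, $\mu_j=s^8\vartheta^{-j}$ and $A_j=s^{\Lambda j}$. Let $m\le C|\log s|$ be the first index with $\mu_m\ge s$, and let $I_j=E_{k+1}(1-\frac j{2m})$ for $0\le j\le m$. For $1\le j\le m$ choose a smooth function $0\le B_{k,j}\le A_j$ such that
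\[
B_{k,j}=A_j\ \text{ on }[\mu_{j-1},\mu_j]\times I_j,\qquad
\operatorname{supp}B_{k,j}\subset[\mu_{j-2},\mu_{j+1}]\times I_{j-1}.
\]
A product of cutoffs does this with $|DB_{k,j}|\le Cm^2s^{-8}A_j\le s^{-9}A_j$. For large $k_0$, the function $\tilde\psi=\psi+\sum_{k,j}B_{k,j}$ is a test function with the same limit $\varphi$.

For $k_0$ large in terms of $\Lambda$ we have $A_m\ge\exp(-C\Lambda\log^2s)\ge2\exp(-s^{-1/2})$. So (a) and (b) give
\[
\tilde\psi\ge A_j/2\quad\text{on }\mathcal R_j=(0,\mu_j]\times I_j,\qquad0\le j\le m .
\]
The map $(\sigma,x)\mapsto(\lambda(\sigma),x)$ sends the support of $B_{k,j}$ into $\mathcal R_{j-1}$, and it sends the $k$-th set in (c) into $\mathcal R_m$. Hence the quotient $Q$ of $\tilde\psi$ is well defined.

On $E_{k+1}$ the bumps contribute at most $2ms^{\Lambda-9}\le s^{\Lambda-10}$ to $|Q|$. They do so only where $\sigma\ge s^9$, so this is at most $\sigma^{(\Lambda-10)/9}$. The term $D\psi$ contributes only where $\sigma\le s$, and at most
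\[
Cs^{-8}A_m^{-1}\exp(-\sigma^{-3/4})\le\exp(C\Lambda\log^2\sigma-\sigma^{-3/4}).
\]
Taking $\Lambda$ and then $k_0$ large proves \eqref{goal}.
\end{proof}

The linear term in Theorem \ref{neg} satisfies the growth hypothesis of \cite[Theorem 4.1]{LZED} with a linear $\rho$. Theorems \ref{pos} and \ref{neg} combine as follows.

\begin{cor}\label{iff}
For a regular vanishing delay $r$ and a non-dense control region $\theta$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\W(r)=\infty$.
\item[(ii)] Every system \eqref{sys} satisfying (H1) and (H2) is approximately controllable.
\item[(iii)] The equation $\omega_t-\omega_{xx}=b(t,x)\omega(t-r(t),x)+\one u$, without impulses, is approximately controllable for every $b\in C([0,T]\times[0,\pi])$.
\end{itemize}
\end{cor}

Some restriction on the growth of $f$ is needed in (ii), however slowly the delay vanishes.

\begin{thm}\label{rho}
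Let $r$ be any regular vanishing delay, let $\theta$ be non-dense, and let $M=0$. There is a continuous function $f(t,x,y)$, with $|f|\le\rho(|y|)$ for a continuous $\rho$, such that no solution of \eqref{sys} blows up in $(s_N,T]$ and yet \eqref{sys} is not approximately controllable.
\end{thm}

\begin{proof}
If $\gamma>0$, use Theorem \ref{neg}. Let $\gamma=0$, and apply Lemma \ref{relay} with $\sigma_{k+1}=\sigma_k^2$ and $d_k=k^{-2}$. By \eqref{fast}, $\lambda(\sigma_k)\le\sigma_{k+1}^4$. So (a) and (c) give $|Q|\le C\sigma^{-8}\exp(-\sigma^{-3/4})\le C\sigma$.

Let $b$ be given by Lemma \ref{dual}, and let $V(t)=1/(T-\tau(t))$. Both $\|b(t)\|_\infty$ and $V(t)\|b(t)\|_\infty$ are at most $C\tau'(t)$, so they are integrable. Set
\[
f(t,x,y)=b(t,x)\operatorname{sgn}(y)\,(|y|-V(t))_+\quad(t<T),\qquad f(T,x,y)=0 .
\]
Since $V(t)\to\infty$, the function $f$ is continuous on $[0,T]\times[0,\pi]\times\R$. We take for $\rho(\xi)$ the maximum of $|f|$ over all $t,x$ and $|y|\le\xi$. The bound $|f|\le\|b(t)\|_\infty|y|$ and Gronwall's inequality exclude blow-up. Finally, $|f-by|\le V|b|$. By \eqref{id}, $|\langle\omega(T),\varphi\rangle|$ is bounded independently of the control, so the final states are not dense.
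\end{proof}

The same proof works for the map $\Phi\mapsto(1-V(t)/\|\Phi\|)_+\,b(t)\Phi$ on $\X$, which satisfies the growth hypothesis of \cite{LZED} in its norm form.

\begin{rmq}\label{ex}
In these examples $\kappa>0$, and the formulas are meant near $T$.

(1) For $r=c(T-t)^\gamma$ with $c>0$ and $0<\gamma\le1$, the series converges.

(2) For $r=|\log(T-t)|^{-\kappa}$ we have $\eta(T_k)=|\log l_k|^{1-\kappa}$. By \eqref{fast}, the series diverges exactly when $\kappa\le1$.

(3) Let $\log^*X$ be the number of times the logarithm must be applied to bring $X$ down to at most $1$. Suppose that $|\log(T-t)|^{-1}\le\eta(t)\le1/2$, and put $X_k=1/l_k$. From $r(T_{k+1})\le l_k\le2r(T_{k+1})$ we get $e^{\sqrt{X_k}}\le X_{k+1}\le e^{X_k}$, and then $X_{k+2}\ge e^{X_k}$, for large $k$. So $\log^*X_k$ is comparable to $k$. For a regular vanishing delay with
\[
r(t)\asymp\frac1{|\log(T-t)|\,\big(\log^*\frac1{T-t}\big)^{\kappa}},
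\]
the series therefore diverges exactly when $\kappa\le2$. Such delays are obtained by smoothing $\log^*$ monotonically in the variable $|\log(T-t)|$. Thus $\eta$ may tend to zero in Theorem \ref{pos}, but not as fast as a negative power of a fixed iterate of the logarithm.
\end{rmq}

\subsection{Open Problem}
The coefficient in Theorem \ref{neg} depends on $t$ and $x$. What is the exact condition on the delay for a given autonomous nonlinearity, such as $f(y)=-y^3$? Theorem \ref{pos} gives a sufficient condition, and we do not know whether it is necessary.

\subsection{Open Problem}
Lemma \ref{lin} relies on reflections at the ends of an interval. Does Corollary \ref{iff} hold, with the same series, in every smooth bounded connected domain of higher dimension?

\end{document}
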